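\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hy}{\widehat{y}}

\title{Limits on the Accuracy of the Mixed Precision\\
General Alternating-Direction Implicit Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine how accurate the mixed precision General
Alternating-Direction Implicit (GADI) method of Ge, Vieubl\'e and Zhang can be
when its corrections are exact or correctly rounded. We consider splittings
$A=M+N$ with $M$ symmetric, $\mu I\preceq M\preceq LI$, $N+N^T\succeq0$,
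$\norm{N}\le L$, and large $\kappa=L/\mu$. For fixed parameters $\alpha,\omega$
and a small enough unit roundoff $u$, we prove that the worst limiting forward
error is of order
\[
 \Phi u,\qquad
 \Phi=\frac{1}{2-\omega}\Big(\frac{\alpha}{\mu}+\sqrt{\kappa}\,\frac{L}{\alpha}\Big),
\]
up to a factor linear in the dimension. One symmetric positive definite
$4\times4$ system attains the lower bound for all $\alpha$ and $\omega$, under
round to nearest and from the zero vector. The error can thus be of order
$\kappa u$ at the classical shift $\alpha=\sqrt{\mu L}$, and the best order that
fixed parameters can guarantee is $\kappa^{3/4}u$. The existing analysis reports
a limiting accuracy of order $u$. At the classical shift with $\omega=0$, the
backward error can also reach order $\kappa u$. We further disprove a conjecture
of the same authors on the convergence rate under rounding. For varying
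parameters, we construct floating-point vectors with forward error of order
$\kappa^{2/3}u$ that no choice of $\alpha$ and $\omega$ can move, and we show
that $2/3$ is the largest exponent with this property. Finally, we exhibit
stagnation points with error of order $\Phi u$ for a five-point diffusion
matrix.
\end{abstract}

\section{Introduction}\label{sec:intro}

Alternating-Direction Implicit (ADI) methods~\cite{PR,DR} solve a linear system
\begin{equation}\label{eq:system}
 Ax=b,\qquad A=M+N\in\mathbb{R}^{n\times n},\qquad b\neq0,
\end{equation}
through a sequence of systems with the shifted matrices $\alpha I+M$ and
$\alpha I+N$. The General ADI (GADI) framework of Jiang, Su and
Zhang~\cite{JSZ} adds an extrapolation parameter $\omega\in[0,2)$. It contains
the Peaceman--Rachford method ($\omega=0$), the Douglas--Rachford method
($\omega=1$), and the Hermitian/skew-Hermitian splitting (HSS)
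method~\cite{BGN}.

Ge, Vieubl\'e and Zhang~\cite{GVZ} recently gave GADI the three-precision
structure of iterative refinement~\cite{CH}. Their method uses a precision $u_s$
for the shifted systems, a precision $u_r$ for the residual, and the working
precision $u$ for the update. They report a limiting backward error of order $u$
and, when $u_r$ is small enough, a limiting forward error of order $u$, both
independent of the conditioning. They also conjecture that the error reduction
per step eventually matches the spectral radius of the iteration matrix, up to
rounding terms.

We ask what accuracy the method can deliver once $u_s$ and $u_r$ are no longer
an obstacle. We work with the splittings~\eqref{eq:class} below, which include
the symmetric ADI splittings and HSS, and write $\kappa=L/\mu$. Our
contributions are the following; see also Table~\ref{tab:summary}.
\begin{itemize}
\item \textbf{The limiting forward error.} In section~\ref{sec:analysis}, we
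 prove an upper bound of order $n\Phi u$ when $n\Phi u$ is small, and a lower
 bound of order $\Phi u$ with $n=4$ when $\kappa$ is large. The lower bound uses
 actual round to nearest from $x^{(0)}=0$. With a symmetric splitting, one system
 serves for all parameters. With the HSS splitting, our system depends on
 $\alpha$.
\item \textbf{The backward error and the conjectured rate.} In the same section,
 we show that for $\omega=0$ and $\alpha\le\sqrt{\mu L}$ the backward error can
 also be of order $\Phi u$. We then disprove the conjecture
 in~\cite[Remark~1]{GVZ}, on a system for which it is true in exact arithmetic.
\item \textbf{The limits of parameter selection.} In section~\ref{sec:param}, we
 deduce that no rule for choosing fixed parameters guarantees less than order
 $\kappa^{3/4}u$. If the parameters may change at every step, a barrier of order
 $\kappa^{2/3}u$ remains for suitable starting vectors.
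\item \textbf{A discretized diffusion equation.} In section~\ref{sec:pde}, we
 show that the usual directional splitting of a five-point matrix, with
 diffusion coefficients $1$ and $3$, has stagnation points with error of order
 $\Phi u$ for suitable right-hand sides.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Worst-case order of the forward error with exact or correctly rounded
corrections, for fixed $n\ge4$, large $\kappa$ and small $\kappa u$. The first
three rows assume $\omega\le1$.}\label{tab:summary}
\medskip
\begin{tabular}{lll}
\toprule
Setting & Error & Reference\\
\midrule
$\alpha=\sqrt{\mu L}$ and $MN=NM$ & at most $\kappa^{1/2}u$ & classical, section~\ref{sec:compare}\\
$\alpha=\sqrt{\mu L}$ & $\kappa u$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
Best fixed $\alpha$ & $\kappa^{3/4}u$ & Corollary~\ref{cor:fixed}\\
Vectors that no pair $(\alpha,\omega)$ moves & $\kappa^{2/3}u$ & Theorem~\ref{thm:vary}\\
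\bottomrule
\end{tabular}
\end{table}

\section{Mixed precision GADI}\label{sec:gadi}

\subsection{Background on the iteration}

Norms are 2-norms unless marked otherwise. We assume throughout that, for some
$0<\mu\le L$,
\begin{equation}\label{eq:class}
 M=M^T,\qquad \mu I\preceq M\preceq LI,\qquad N+N^T\succeq0,\qquad\norm{N}\le L.
\end{equation}
Then $\norm{A^{-1}}\le1/\mu$, and the condition number of $A$ satisfies
$\kappa(A)\le2\kappa$. For $\alpha>0$ and $\omega\in[0,2)$, we set
\begin{gather*}
 \tau=2-\omega,\qquad\theta=\tau/2,\qquad H=\alpha I+M,\qquad S=\alpha I+N,\\
 G=\tau\alpha S^{-1}H^{-1}A,\qquad T=I-G.
\end{gather*}
The iteration matrix $T$ is called $T_F(\alpha,\omega)$ in~\cite{GVZ}. Expanding
$HS$ gives
\begin{equation}\label{eq:Ginv}
 \tau\alpha G^{-1}=\alpha I+A^{-1}(\alpha^2I+MN).
\end{equation}
Convergence in exact arithmetic rests on the following classical
fact~\cite{BGN,JSZ}.

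\begin{lemma}\label{lem:cayley}
Let $C_M=(\alpha I-M)H^{-1}$, $C_N=(\alpha I-N)S^{-1}$, and
$g=\min\{\mu/\alpha,\alpha/L\}$. Then $\norm{C_M}\le1-g$, $\norm{C_N}\le1$, and
\[
 R:=STS^{-1}=(1-\theta)I+\theta C_MC_N,\qquad\norm{R}\le1-\theta g.
\]
\end{lemma}
\begin{proof}
The eigenvalues of $C_M$ are $(\alpha-\lambda)/(\alpha+\lambda)$ with
$\lambda\in[\mu,L]$. Their moduli equal
$1-2\min\{\alpha,\lambda\}/(\alpha+\lambda)\le1-g$. The condition
$N+N^T\succeq0$ gives $\norm{(\alpha I-N)v}\le\norm{Sv}$ for all $v$. The formula
for $R$ follows from $2\alpha A=HS-(\alpha I-M)(\alpha I-N)$.
\end{proof}

The gap $g$ is largest at $\alpha=\sqrt{\mu L}$, which we call the
\emph{classical shift}.

\subsection{The mixed precision scheme and its ideal runs}

Given an iterate $\hx^{(k)}$, Algorithm~1 of~\cite{GVZ} uses the precisions
$u_r$ and $u_s$ to compute an approximation $\hy^{(k)}$ of the correction
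$y^{(k)}$, and then updates in precision $u$:
\begin{equation}\label{eq:alg}
 y^{(k)}=\tau\alpha S^{-1}H^{-1}\big(b-A\hx^{(k)}\big),\qquad
 \hx^{(k+1)}=\fl\big(\hx^{(k)}+\hy^{(k)}\big).
\end{equation}
We call a run \emph{ideal} if, componentwise and for all $k$,
\begin{equation}\label{eq:ideal}
 |\hy^{(k)}-y^{(k)}|\le u\,|\hy^{(k)}|.
\end{equation}
This covers the exact correction $\hy^{(k)}=y^{(k)}$ and the correctly rounded
one $\hy^{(k)}=\fl(y^{(k)})$. An ideal run corresponds to an exact residual, an
exact solve with $H$, and a solve with $S$ whose backward error is at most $u$.
It therefore satisfies the error model of~\cite{GVZ} for all $u_r\le u\le u_s$,
and a lower bound for ideal runs limits every analysis in that model.

\section{Limiting accuracy with fixed parameters}\label{sec:analysis}

Our main conclusions are Theorems~\ref{thm:upper} and~\ref{thm:lower}, which
concern the forward error, and Theorem~\ref{thm:back}, which concerns the
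backward error. These two errors are
\[
 \mathrm{fe}_k=\frac{\norm{x-\hx^{(k)}}}{\norm{x}},\qquad
 \mathrm{be}_k=\frac{\norm{b-A\hx^{(k)}}}{\norm{A}\norm{\hx^{(k)}}+\norm{b}}.
\]

\subsection{Notations and assumptions}

We use binary floating-point arithmetic with unit roundoff $u\le2^{-8}$, round
to nearest, and no overflow or underflow. The map $\fl$ is monotone and
satisfies $|\fl(s)-s|\le u\min\{|s|,|\fl(s)|\}$~\cite[Chapter~2]{Higham}. If
$\xi$ is a floating-point number, then $|\fl(\xi+s)-(\xi+s)|\le|s|$. The spacing
of the floating-point numbers is $u$ in $[1/2,1]$ and $2u$ in $[1,2]$.

We write $e_i$ for the coordinate vectors and $\rho(T)$ for the spectral radius.
The letter $c$ denotes a positive absolute constant, which may change from one
statement to the next. The central quantity is
\begin{equation}\label{eq:Phi}
 \Phi=\frac1\tau\Big(\frac\alpha\mu+\sqrt\kappa\,\frac L\alpha\Big)
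 \ \ge\ \frac2\tau\,\kappa^{3/4}\ \ge\ \kappa^{3/4}.
\end{equation}
The matrix $G$ and the number $\Phi$ do not change when $M,N,\alpha,\mu,L$ are
multiplied by a common factor. We may therefore normalize $L$ in our examples.

The error $d^{(k)}=x-\hx^{(k)}$ satisfies $y^{(k)}=Gd^{(k)}$, and hence
\begin{equation}\label{eq:rec}
 d^{(k+1)}=Td^{(k)}+f^{(k)},\qquad f^{(k)}=\hx^{(k)}+y^{(k)}-\hx^{(k+1)}.
\end{equation}
The update commits an error of at most $u|\hx^{(k+1)}|$, so that
$|\hy^{(k)}|\le|\hx^{(k)}|+(1+u)|\hx^{(k+1)}|$. With~\eqref{eq:ideal}, every
ideal run satisfies the componentwise bound
\begin{equation}\label{eq:local}
 |f^{(k)}|\le3u\big(|\hx^{(k)}|+|\hx^{(k+1)}|\big).
\end{equation}

\subsection{An upper bound on the forward error}

Bounding $T^j=S^{-1}R^jS$ by $\kappa(S)\norm{R}^j$ is too crude for our purpose.
We write $T^j-R^j$ as a commutator instead, and control it by the decrease of
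the norm along the iteration.

\begin{lemma}\label{lem:powers}
Under~\eqref{eq:class}, for all $\alpha>0$ and $\omega\in[0,2)$,
\[
 \max_{|z|=1}\norm{(I-zT)^{-1}}\le7\Phi,\qquad\sum_{j\ge0}\norm{T^j}\le7n\Phi.
\]
In particular, $\norm{G^{-1}}\le7\Phi$ and $\norm{(I+T)^{-1}}\le7\Phi$.
\end{lemma}
\begin{proof}
Let $B=I-C_M$ if $\alpha\ge\sqrt{\mu L}$, and $B=I+C_M$ otherwise. An eigenvalue
$s=(\alpha-\lambda)/(\alpha+\lambda)$ of $C_M$ satisfies
$(1-s)/(1+s)=\lambda/\alpha$. Since $\kappa g=L/\alpha$ in the first case and
$\kappa g=\alpha/\mu$ in the second, both cases give
\begin{equation}\label{eq:B}
 B^2\preceq\kappa g\,(I-C_M^2).
\end{equation}
Set $D=BC_N$. We have $2\alpha S^{-1}=I+C_N$, and $C_N-D=\pm C_MC_N$ commutes
with $R$. Hence
\begin{equation}\label{eq:comm}
 T^j=R^j+(S^{-1}R^j-R^jS^{-1})S=R^j+\frac1{2\alpha}\,(DR^j-R^jD)\,S.
\end{equation}

We claim that, for every $w\in\mathbb{C}^n$,
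\begin{equation}\label{eq:obs}
 \sum_{j\ge0}\norm{DR^jw}\le\frac{\sqrt{2\kappa}}\theta\norm{w},\qquad
 \sum_{j\ge0}\norm{(R^jD)^Tw}\le\frac{\sqrt{2\kappa}}\theta\norm{w}.
\end{equation}
Convexity of the squared norm, $\norm{C_N}\le1$, and~\eqref{eq:B} give
\begin{align*}
 \norm{w}^2-\norm{Rw}^2&\ge\theta\big(\norm{C_Nw}^2-\norm{C_MC_Nw}^2\big)
   \ge\frac\theta{\kappa g}\norm{Dw}^2,\\
 \norm{w}^2-\norm{R^Tw}^2&\ge\theta\big(\norm{w}^2-\norm{C_Mw}^2\big)
   \ge\frac\theta{\kappa g}\norm{Bw}^2\ge\frac\theta{\kappa g}\norm{D^Tw}^2.
\end{align*}
Let $\Delta=\norm{w}-\norm{Rw}$. By Lemma~\ref{lem:cayley},
$\Delta\ge\theta g\norm{w}$, so the first line yields
\[
 \norm{Dw}^2\le\frac{\kappa g}\theta\cdot2\norm{w}\Delta
 \le\frac{2\kappa}{\theta^2}\Delta^2.
\]
We take square roots, replace $w$ by $R^jw$, and sum over $j$. The right-hand
side telescopes, which proves the first bound in~\eqref{eq:obs}. The second
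bound follows in the same way from the second line.

Now insert~\eqref{eq:comm} into $(I-zT)^{-1}=\sum_jz^jT^j$.
With~\eqref{eq:obs} and $\norm{S}\le\alpha+L$, we obtain
\[
 \norm{(I-zT)^{-1}}\le\frac2\tau\Big(\frac1g+\sqrt{2\kappa}\,\Big(1+\frac L\alpha\Big)\Big)
 \le(2+3\sqrt2)\,\Phi\le7\Phi.
\]
Here we used $1/g\le\tau\Phi$, $\sqrt\kappa L/\alpha\le\tau\Phi$, and
$\sqrt\kappa\le\tau\Phi/2$. For the sum of norms, we use
$\norm{X}\le\sum_i\norm{Xe_i}$ with $X=DR^j$ and $X=(R^jD)^T$ before
applying~\eqref{eq:obs}. This costs a factor $n$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:class}, and let $v^{(k+1)}=Tv^{(k)}+f^{(k)}$ be any sequence
with
\[
 \norm{f^{(k)}}\le\varepsilon\big(\norm{v^{(k)}}+\norm{v^{(k+1)}}\big)+\delta.
\]
\begin{enumerate}
\item[(a)] If $28\Phi\varepsilon\le1$, then
 $\liminf_k\norm{v^{(k)}}\le14\Phi\delta$.
\item[(b)] If $28n\Phi\varepsilon\le1$, then
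 $\limsup_k\norm{v^{(k)}}\le14n\Phi\delta$.
\end{enumerate}
In particular, an ideal run from any starting vector satisfies
$\liminf_k\mathrm{fe}_k\le84\Phi u$ if $84\Phi u\le1$, and
$\limsup_k\mathrm{fe}_k\le84n\Phi u$ if $84n\Phi u\le1$.
\end{theorem}
\begin{proof}
We have $v^{(k)}=T^kv^{(0)}+\sum_{j<k}T^{k-1-j}f^{(j)}$. By Parseval's identity
and Lemma~\ref{lem:powers}, convolution with $(T^j)_{j\ge0}$ has norm at most
$7\Phi$ on $\ell^2$. Thus $s_K=(\sum_{k\le K}\norm{v^{(k)}}^2)^{1/2}$ satisfies
\[
 s_K\le7n\Phi\norm{v^{(0)}}+7\Phi\big(2\varepsilon s_K+\delta\sqrt K\big).
\]
Under the hypothesis of (a), this gives
$\limsup_Ks_K/\sqrt K\le14\Phi\delta$, which implies (a).

For (b), the maximum $m_K=\max_{k\le K}\norm{v^{(k)}}$ satisfies
$m_K\le7n\Phi(\norm{v^{(0)}}+2\varepsilon m_K+\delta)$. Hence
\begin{equation}\label{eq:bounded}
 \sup_k\norm{v^{(k)}}\le14n\Phi\big(\norm{v^{(0)}}+\delta\big).
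\end{equation}
The finite number $\ell=\limsup_k\norm{v^{(k)}}$ then satisfies
$\ell\le7n\Phi(2\varepsilon\ell+\delta)$, which gives (b). For an ideal run,
\eqref{eq:local} allows $v^{(k)}=d^{(k)}$, $\varepsilon=3u$, and
$\delta=6u\norm{x}$.
\end{proof}

\subsection{A matching lower bound}

Our examples rest on the following mechanism. One component of the iterate
stagnates because its correction, of size about $u$, is rounded away. The same
local error is then committed at every step. The other components keep moving,
and they settle near a wrong solution.

\begin{lemma}\label{lem:stall}
Assume~\eqref{eq:class}. Suppose that the first row of $G$ is $ae_1^T$ with
$0<a\le1/8$, let $x=e_1$, and set $\Gamma=\norm{G^{-1}e_1}$. In every ideal run
from $\hx^{(0)}=0$, the component $d_1^{(k)}$ is eventually equal to a constant
$\eta$, and
\begin{equation}\label{eq:stall1}
 \frac18\min\Big\{1,\frac ua\Big\}\le\eta\le\frac ua,\qquad
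 \limsup_k\norm{d^{(k)}}\ge\frac18\min\Big\{1,\frac{\Gamma u}{1+42\Phi u}\Big\}.
\end{equation}
If moreover $168n\Phi u\le1$, then $d_*=a\eta\,G^{-1}e_1$ satisfies
\begin{equation}\label{eq:stall2}
 \norm{d_*}\ge\frac{\Gamma u}8,\qquad
 \limsup_k\norm{d^{(k)}-d_*}\le84n\Phi u\norm{d_*}\le\frac12\norm{d_*}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi_k=\hx_1^{(k)}$ and $\eta_k=1-\xi_k$. By~\eqref{eq:ideal},
\[
 \xi_{k+1}=\fl(\xi_k+a_k\eta_k),\qquad a/2\le a_k\le2a\le1/4.
\]
Monotonicity of $\fl$ gives $\xi_k\le\xi_{k+1}\le1$. Since $\xi_1>0$, the
sequence takes finitely many values and is eventually constant.

Let $E=\frac14\min\{1,u/a\}$. If $\eta_k<E$, then $\xi_k>1/2$ and
$a_k\eta_k<u/2$, so that $\eta_{k+1}=\eta_k$. If $\eta_k\ge E$, the rounding
error is at most $a_k\eta_k$, so that $\eta_{k+1}\ge(1-2a_k)\eta_k\ge E/2$. Hence
$\eta\ge E/2$. Once $\xi_k<1$ is constant, we must have $a_k\eta\le u/2$, which
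gives $\eta\le u/a$.

For large $k$, the first component of $f^{(k)}$ in~\eqref{eq:rec} equals
$a\eta$. For $i\ge2$ we have $\hx_i^{(k)}=-d_i^{(k)}$, so~\eqref{eq:local} gives
\begin{equation}\label{eq:forced}
 d^{(k+1)}=Td^{(k)}+a\eta\,e_1+q^{(k)},\qquad
 \norm{q^{(k)}}\le3u\big(\norm{d^{(k)}}+\norm{d^{(k+1)}}\big).
\end{equation}
Let $\ell=\limsup_k\norm{d^{(k)}}$, which we may assume finite. If $a\le u$, then
$\ell\ge\eta\ge1/8$. If $a>u$, then $a\eta\ge u/8$ and
$\norm{d_*}\ge\Gamma u/8$. Averaging~\eqref{eq:forced} over $K$ consecutive steps
gives $G\bar d=a\eta e_1+\bar q+\mathcal{O}(1/K)$ for the means $\bar d$ and
$\bar q$. We multiply by $G^{-1}$ and let $K\to\infty$ to obtain
$\norm{d_*}\le\ell+7\Phi\cdot6u\ell$. This proves~\eqref{eq:stall1}.

If $168n\Phi u\le1$, then $1/a\le\norm{G^{-1}}\le7\Phi<1/u$, so we are in the
case $a>u$. The sequence $v^{(k)}=d^{(k)}-d_*$ eventually satisfies
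$v^{(k+1)}=Tv^{(k)}+q^{(k)}$. Theorem~\ref{thm:upper}(b) with $\varepsilon=3u$ and
$\delta=6u\norm{d_*}$ gives~\eqref{eq:stall2}.
\end{proof}

We now need splittings for which the first component evolves on its own and
$\Gamma$ is of order $\Phi$. For the rest of this section, we fix
\begin{equation}\label{eq:t}
 0<t\le2^{-10},\qquad\mu=t^2/6,\qquad L=4,\qquad\kappa=24/t^2.
\end{equation}
The symmetric example is
\begin{equation}\label{eq:sym}
 M=\begin{pmatrix}2&1&0&0\\1&2&t&0\\0&t&t^2&0\\0&0&0&t^2\end{pmatrix},\qquad
 N=\begin{pmatrix}2&-1&0&0\\-1&2&0&0\\0&0&0&0\\0&0&0&0\end{pmatrix}.
\end{equation}
With $\beta=\min\{\alpha,\sqrt t\}$, the HSS example is
\begin{equation}\label{eq:hss}
 M=\begin{pmatrix}1+\beta^2&-1&t&0\\-1&2&-t&0\\t&-t&2t^2&0\\0&0&0&t^2\end{pmatrix},\qquad
 N=\begin{pmatrix}0&-1&0&0\\1&0&0&0\\0&0&0&0\\0&0&0&0\end{pmatrix}.
\end{equation}

\begin{theorem}\label{thm:lower}
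With the values~\eqref{eq:t}, both splittings satisfy~\eqref{eq:class} and
$\kappa/12\le\kappa(A)\le2\kappa$. Let $x=(1,0,0,1)^T$ and $b=Ax$. For either
splitting, all $\alpha>0$, and all $\omega\in[0,2)$, every ideal run from
$\hx^{(0)}=0$ satisfies
\[
 \limsup_k\mathrm{fe}_k\ge c\min\{1,\Phi u\}.
\]
If $\Phi u\le10^{-3}$, it also satisfies $\liminf_k\mathrm{fe}_k\ge c\,\Phi u$.
\end{theorem}
\begin{proof}
Row sums show that $\norm{M},\norm{N}\le4$. With $\Lambda=\diag(1,1,t)$, the
leading $3\times3$ block of $M$ is bounded below by $\Lambda M_0\Lambda$, where
respectively
\[
 M_0=\begin{pmatrix}2&1&0\\1&2&1\\0&1&1\end{pmatrix}\quad\text{or}\quad
 M_0=\begin{pmatrix}1&-1&1\\-1&2&-1\\1&-1&2\end{pmatrix}.
\]
These matrices have positive leading minors, and their inverses have traces $6$
and $5$. Hence $M_0\succeq I/6$ and $M\succeq\mu I$. The bound on $\kappa(A)$
follows from $\norm{A}\ge2$ and $\norm{A^{-1}}\ge t^{-2}$. From~\eqref{eq:t},
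\begin{equation}\label{eq:Phit}
 \Phi=\frac1\tau\Big(\frac{6\alpha}{t^2}+\frac{4\sqrt{24}}{\alpha t}\Big)
 \le\frac{26}\tau\max\Big\{\frac\alpha{t^2},\frac1{\alpha t}\Big\}.
\end{equation}

An ideal run restricts to an ideal run on each of the two diagonal blocks, and
the solution on each block is its first coordinate vector. It is enough to find
a block to which Lemma~\ref{lem:stall} applies with $\Gamma\ge\Phi/39$. The two
conclusions then follow from~\eqref{eq:stall1} and~\eqref{eq:stall2}.

If $\alpha\ge\sqrt t$, we take the last block. There
$a=\tau t^2/(\alpha+t^2)\le1/8$, and
$\Gamma=1/a\ge\alpha/(\tau t^2)\ge\Phi/26$.

If $\alpha<\sqrt t$, we take the leading $3\times3$ block, and all matrices below
refer to it. Note that $\alpha\le1/32$ and $\Phi\le26/(\tau\alpha t)$.
For~\eqref{eq:sym},
\[
 A=\begin{pmatrix}4&0&0\\0&4&t\\0&t&t^2\end{pmatrix},\qquad
 MN=\begin{pmatrix}3&0&0\\0&3&0\\-t&2t&0\end{pmatrix}.
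\]
The first rows of both matrices are multiples of $e_1^T$. By~\eqref{eq:Ginv},
the first row of $G$ is $ae_1^T$, and
\begin{equation}\label{eq:asym}
 a=\frac{4\tau\alpha}{(\alpha+1)(\alpha+3)}\le\frac18,\qquad
 \tau\alpha G^{-1}e_1=\Big(\frac{(\alpha+1)(\alpha+3)}4,\ \frac13,\ -\frac4{3t}\Big)^T.
\end{equation}

For~\eqref{eq:hss}, we have $\beta=\alpha$. The vector $z=(1,1,0)^T$ satisfies
\[
 z^TA=z^T(\alpha^2I+MN)=(1+\alpha^2)\,e_1^T.
\]
So the first row of $A^{-1}(\alpha^2I+MN)$ is $e_1^T$, and the first row of $G$
is $ae_1^T$ with $a=\tau\alpha/(1+\alpha)\le1/8$. Furthermore,
\[
 (\alpha^2I+MN)e_1=(\alpha^2-1,\ 2,\ -t)^T=A\,\Big(1,\ \frac23,\ -\frac2{3t}\Big)^T.
\]
In both examples, $\Gamma\ge2/(3\tau\alpha t)\ge\Phi/39$.
\end{proof}

The system~\eqref{eq:sym} depends on none of $\alpha$, $\omega$, and $u$. If $t$
is a power of two, all its data are floating-point numbers. For instance, take
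FP64, $t=\alpha=2^{-16}$, and $\omega=1$. Then~\eqref{eq:stall2}
and~\eqref{eq:asym} show that the forward error eventually stays above
$2\times10^{-8}$, even with exact residuals and exact inner solves.

\subsection{The backward error}

In the example~\eqref{eq:sym}, the first component of the residual settles at
$4\eta$. For $\alpha\le\sqrt t$ and $\Phi u\le10^{-3}$, the limiting backward
error is therefore at least $cu/(\tau\alpha)$. At the classical shift this is at
least $c\sqrt\kappa\,u$, for every $\omega$. When $\omega=0$, an oscillation of
period two causes a much larger loss.

\begin{theorem}\label{thm:back}
With the values~\eqref{eq:t}, let
\[
 M=\begin{pmatrix}1&1&0\\1&1+2t^2&t\\0&t&1\end{pmatrix},\qquad
 N=\begin{pmatrix}1&-1&0\\-1&1&0\\0&0&0\end{pmatrix},\qquad x=\tfrac32e_1.
\]
This splitting satisfies~\eqref{eq:class}, and $\kappa(A)\le3$. If $\omega=0$,
$\alpha\le t$, and $\Phi u\le10^{-3}$, then every ideal run from $\hx^{(0)}=0$
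satisfies $\limsup_k\mathrm{be}_k\ge c\,\Phi u$.
\end{theorem}
\begin{proof}
The leading minors of $M$ are $1,2t^2,t^2$, and the trace of $M^{-1}$ is
$(2+3t^2)/t^2\le1/\mu$. Hence $M\succeq\mu I$. Gershgorin's theorem gives the
norm bounds and $\kappa(A)\le3$. We have
\[
 A=\begin{pmatrix}2&0&0\\0&2+2t^2&t\\0&t&1\end{pmatrix},\qquad
 MN=\begin{pmatrix}0&0&0\\-2t^2&2t^2&0\\-t&t&0\end{pmatrix}.
\]
By~\eqref{eq:Ginv}, the first row of $G$ is $(2-\gamma)e_1^T$, where
$\gamma=2\alpha/(2+\alpha)\in[\alpha/2,\alpha]$. The hypothesis
$\Phi u\le10^{-3}$ and~\eqref{eq:Phit} imply $u\le\gamma/6$.

Let $\xi_k=\hx_1^{(k)}$ and $\eta_k=3/2-\xi_k$. By~\eqref{eq:ideal},
\[
 \xi_{k+1}=\fl\big(\tfrac32+\eta_k-\gamma_k\eta_k\big),\qquad
 |\gamma_k-\gamma|\le3u,\qquad\text{so that }0<\gamma_k\le2\gamma.
\]
Set $E=u/(2\gamma)\le1/12$. If $|\eta_k|<E$, then $3/2+\eta_k=3-\xi_k$ is a
floating-point number in $(1,2)$ and $|\gamma_k\eta_k|<u$. Hence
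$\eta_{k+1}=-\eta_k$. If $|\eta_k|\ge E$, the rounding error is at most
$u(3/2+|\eta_k|)\le4\gamma|\eta_k|$. Hence
$|\eta_{k+1}+\eta_k|\le6\gamma|\eta_k|\le|\eta_k|/2$. By induction from
$\eta_0=3/2$,
\begin{equation}\label{eq:alt}
 (-1)^k\eta_k\ge E/2=u/(4\gamma)\qquad\text{for all }k.
\end{equation}

By Theorem~\ref{thm:upper}, $\ell=\limsup_k\norm{d^{(k)}}\le\norm{x}/2$. Let
$\tilde d$ and $\tilde f$ be the means of $(-1)^kd^{(k)}$ and $(-1)^kf^{(k)}$ over
$0\le k<K$. From~\eqref{eq:rec},
\[
 (I+T)\tilde d=-\tilde f+\mathcal{O}(1/K).
\]
The first component of this vector is $\gamma\tilde d_1\ge u/4$,
by~\eqref{eq:alt}. The other two have norm at most $6u\ell+o(1)$,
by~\eqref{eq:local}. We apply $(I+T)^{-1}$, use Lemma~\ref{lem:powers}, and let
$K\to\infty$:
\begin{equation}\label{eq:altbound}
 \frac u4\norm{(I+T)^{-1}e_1}\le(1+42\Phi u)\,\ell\le2\ell.
\end{equation}

For $\omega=0$, we have $I+T=2(HS)^{-1}(\alpha^2I+MN)$. Since $Ae_1=2e_1$,
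\[
 (I+T)^{-1}e_1=\tfrac12e_1+\alpha v,\qquad\text{where }(\alpha^2I+MN)v=e_1.
\]
The first two equations for $v$ give $v_1-v_2=1/(\alpha^2+2t^2)$, and the third
gives $\alpha^2v_3=t(v_1-v_2)$. With~\eqref{eq:Phit},
\[
 \alpha v_3=\frac t{\alpha(\alpha^2+2t^2)}\ge\frac1{3\alpha t}\ge\frac\Phi{39}.
\]
Thus $\ell\ge\Phi u/312$ by~\eqref{eq:altbound}. For large $k$ we have
$\norm{\hx^{(k)}}\le2\norm{x}$, so that
$\mathrm{be}_k\ge\mathrm{fe}_k/(3\kappa(A))\ge\mathrm{fe}_k/9$.
\end{proof}

The range $\alpha\le t$ contains the classical shift, where $\Phi\ge\kappa/2$.
The order $\Phi u$ is sharp by Theorem~\ref{thm:upper}, since
$\mathrm{be}_k\le2\,\mathrm{fe}_k$ whenever $\mathrm{fe}_k\le1/2$. In this
example only $M$ is ill conditioned. Appending the last block
of~\eqref{eq:sym}, with a zero solution component, makes $\kappa(A)$ of order
$\kappa$ and leaves the errors unchanged.

\subsection{The conjectured convergence rate}

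Let $\lambda_F^{(k)}=\norm{Td^{(k)}}/\norm{d^{(k)}}$. Take $u_s=u$ and $u_r=u^2$.
The conjecture in~\cite[Remark~1, equation~(3.21)]{GVZ} then implies that, in the
asymptotic regime,
\begin{equation}\label{eq:conj}
 \lambda_F^{(k)}\le\rho(T)+\mathcal{O}(u)
 +\big(c(n)+\mathcal{O}(u)\big)\frac u{\norm{d^{(k)}}}.
\end{equation}
Here $c(n)$ depends only on $n$, while the constants in $\mathcal{O}(u)$ may
depend on the splitting and the parameters.

\begin{corollary}\label{cor:conj}
Consider the system~\eqref{eq:sym} of Theorem~\ref{thm:lower}, with $\alpha=t/4$,
$\omega=1$, and the zero starting vector. In exact arithmetic,
$\lambda_F^{(k)}\to\rho(T)\le1-t/4$. If $u$ is small enough in terms of $t$, every
ideal run satisfies, for all large $k$,
\[
 \norm{d^{(k)}}\ge\frac u{4t^2}\qquad\text{and}\qquad\lambda_F^{(k)}\ge1-8t^2.
\]
Hence, whatever the value of $c(4)$, there are $t$ and $u$ for
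which~\eqref{eq:conj} fails for all large $k$.
\end{corollary}
\begin{proof}
By~\eqref{eq:Ginv}, the eigenvalues of $T$ are $1/(1+\alpha/\sigma)$, where
$\sigma$ runs over the eigenvalues of $A^{-1}(\alpha^2I+MN)$. This matrix is
block lower triangular. Its diagonal blocks are $\sigma_1=(3+\alpha^2)/4$, a
$2\times2$ block with trace $(5+4\alpha^2)/12$ and determinant
$(3+\alpha^2)/48$, and $\sigma_4=1/16$. The middle block has nonreal eigenvalues
with
\[
 \operatorname{Re}(1/\sigma)=\frac{2(5+4\alpha^2)}{3+\alpha^2}>3,
\]
whereas $1/\sigma_1<4/3$. So $\sigma_1$ yields a simple and strictly dominant
eigenvalue of $T$. It equals $1-a$, where $a\ge t/4$ is given
by~\eqref{eq:asym}. Its left eigenvector is $e_1$, and $e_1^Td^{(0)}=1$. This
proves the statement in exact arithmetic.

For an ideal run, Lemma~\ref{lem:stall} applies to both diagonal blocks. On the
leading block $\Gamma\ge16/(3t^2)$, so~\eqref{eq:stall2} gives
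$\liminf_k\norm{d^{(k)}}\ge u/(3t^2)$. On each block,
\eqref{eq:stall1} and~\eqref{eq:stall2} show that
$Gd^{(k)}=a\eta e_1+\mathcal{O}(u^2)$ for large $k$, with $a\eta\le u$. Hence
$\norm{Gd^{(k)}}\le2u$ for the full system, and
$\lambda_F^{(k)}\ge1-\norm{Gd^{(k)}}/\norm{d^{(k)}}\ge1-8t^2$.

The right-hand side of~\eqref{eq:conj} is at most
$1-t/4+4c(4)t^2+\mathcal{O}(u)$. This is below $1-8t^2$ if we choose first $t$
and then $u$ small enough.
\end{proof}

\begin{remark}
The conjecture is made for a reasonable number of iterations. With exact
corrections, the failure starts within $\mathcal{O}(t^{-1}\log(1/u))$ steps,
which is the order that the exact iteration needs to reach an error $u$. Indeed,
a step that changes $\xi_k$ in Lemma~\ref{lem:stall} increases it by at least
half of the correction, because neighboring floating-point gaps differ by a
factor of at most two. A step that does not change $\xi_k$ is repeated forever.
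Both blocks have $a\ge t/4$ and $\eta\ge u$, so components $1$ and $4$ become
constant within the stated number of steps. At that time the error is bounded
independently of $u$, by~\eqref{eq:bounded}. From then on,
Lemma~\ref{lem:cayley} and~\eqref{eq:forced} show that
$\norm{S(d^{(k)}-d_*)}$ contracts by the factor $1-\theta g/2=1-t/64$ per step for
small $u$, up to an additive $\mathcal{O}(u^2)$.
\end{remark}

\subsection{Comparison to previous rounding error analyses}\label{sec:compare}

\paragraph{The analysis of mixed precision GADI.}
Theorem~1 of~\cite{GVZ} is a first-order, one-step inequality
$\norm{d^{(k+1)}}\lesssim\beta_F\norm{d^{(k)}}+\zeta_F\norm{x}$. In it, $\beta_F$
is $\lambda_F^{(k)}$ plus rounding terms, and $\zeta_F$ is of order $u$ for small
$u_r$. Theorem~2 there is the analogue for the residual, with a term $\zeta_B$.
Our examples do not contradict these one-step inequalities, nor the experiments
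in~\cite{GVZ}. They show that $\zeta_F$ and $\zeta_B$ are not the limiting
accuracies. Dividing them by $1-\rho(T)$ is not enough either. At the classical
shift we have $1/(1-\rho(T))\le2\sqrt\kappa/\tau$, while $\Phi\ge\kappa/\tau$.

Theorem~\ref{thm:upper} provides a valid replacement. The proof
of~\cite[Theorem~1]{GVZ} bounds $\norm{f^{(k)}}$, to first order, by
$(\beta_F-\lambda_F^{(k)})\norm{d^{(k)}}+\zeta_F\norm{x}$. To first order, the
limiting forward error in three precisions is therefore at most
$14n\Phi\zeta_F$, provided that $28n\Phi(\beta_F-\lambda_F^{(k)})\le1$ for all
$k$. We claim sharpness only for the dependence on $u$.

\paragraph{Stationary iterations and ADI methods.}
General upper bounds for stationary iterations are due to
Wo\'zniakowski~\cite{Woz}, Higham and Knight~\cite{HK} (see
also~\cite[Chapter~17]{Higham}), and Bai and Rozlo\v{z}n\'{\i}k~\cite{BR}. They
involve sums of powers of the iteration matrix, or a contraction factor in some
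norm. McCormick, Benzaken and Tamstorf~\cite{MBT} give a bound of the latter
kind in the energy norm. The step from Lemma~\ref{lem:powers} to
Theorem~\ref{thm:upper} follows this standard pattern, and the new part of our
upper bound is the lemma. Lemma~\ref{lem:cayley} alone gives the factor
$(1+L/\alpha)/(\theta g)$. This is at least $\kappa/2$ for every $\alpha$ and
$\omega$, so it misses the exponent $3/4$.

If $M$ and $N$ commute, then $T=R$ and $\sum_j\norm{T^j}\le1/(\theta g)$, which
gives the first row of Table~\ref{tab:summary}. The additional factor
$\sqrt\kappa$ in $\Phi$ is thus caused by noncommutativity. The earlier ADI
analyses reviewed in~\cite[section~3.4]{GVZ} concern time stepping (Rachford) or
cyclic iterations with commuting matrices (Zawilski).

\paragraph{Stagnation under round to nearest.}
The scalar effects in our proofs are classical. Stagnation and oscillations of
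period two in a rounded first-order recursion are known in signal processing as
dead bands and limit cycles~\cite{Jackson}. Croci and Giles~\cite{CG} study
stagnation for the heat equation. What we add is a set of splittings that
amplify these effects by the largest possible order.

\section{Limits of parameter selection}\label{sec:param}

The parameter $\alpha$ is selected in~\cite[section~4]{GVZ} by Gaussian process
regression, and it is increased when stagnation is observed. We now bound what
any selection procedure can achieve.

\subsection{Fixed parameters}

\begin{corollary}\label{cor:fixed}
On the system~\eqref{eq:sym} of Theorem~\ref{thm:lower}, every ideal run from zero
with fixed parameters satisfies
$\limsup_k\mathrm{fe}_k\ge c\min\{1,\kappa^{3/4}u\}$. Conversely,
assume~\eqref{eq:class}, $\alpha=\mu^{1/4}L^{3/4}$, $\omega\le1$, and
$168n\kappa^{3/4}u\le1$. Then every ideal run satisfies
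$\limsup_k\mathrm{fe}_k\le168n\kappa^{3/4}u$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower} with~\eqref{eq:Phi}. For the
stated $\alpha$, we have $\Phi=2\kappa^{3/4}/\tau$.
\end{proof}

Since the system is the same for all parameters, the lower bound also applies to
a rule that knows $A$, $b$, and $u$, and tries every pair $(\alpha,\omega)$.

Speed and accuracy conflict on this system. Its last block gives
$1/(1-\rho(T))\ge\alpha/(6\tau\mu)$, and $\Phi\ge\sqrt\kappa L/(\tau\alpha)$.
Hence
\[
 \Phi\cdot\frac1{1-\rho(T)}\ \ge\ \frac{\kappa^{3/2}}{24}.
\]
Any parameters with $1/(1-\rho(T))=\mathcal{O}(\sqrt\kappa)$ therefore lose a
factor of order at least $\kappa$ in accuracy.

\subsection{Varying parameters}

A vector at which the iteration stagnates for one value of $\alpha$ may be moved
by another. The next theorem measures how much this can help. We keep the
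form~\eqref{eq:alg}, with parameters that may depend on $k$.

\begin{theorem}\label{thm:vary}
Let $\kappa\ge8$. In (a) and (c), the splitting satisfies~\eqref{eq:class} and
$\kappa(A)\ge\kappa/2$, and $N$ can be chosen symmetric or skew-symmetric.
\begin{enumerate}
\item[(a)] There are a $3\times3$ system and a floating-point vector $\hx$, with
 forward error at least $c\min\{1,\kappa^{2/3}u\}$, such that the following holds.
 For all $\alpha>0$ and $\omega\in[0,2)$, if $y$ is the exact correction at $\hx$
 and $\norm{\hy-y}\le\norm{y}$, then $\fl(\hx+\hy)=\hx$.
\item[(b)] Conversely, assume~\eqref{eq:class}. Suppose that the exact correction
 satisfies $\fl(\hx+y)=\hx$ for $\omega=0$ and for both $\alpha=L$ and
 $\alpha=L\kappa^{-1/3}$. Then
 $\norm{x-\hx}\le\frac52\kappa^{2/3}u\norm{\hx}$.
\item[(c)] There is a $4\times4$ system with the following property. For every
 sequence of parameters, adaptive or not, there are errors with
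 $\norm{\Delta^{(k)}}\le u(\norm{\hx^{(k)}}+\norm{y^{(k)}})$ such that all the
 iterates $\hx^{(k+1)}=\hx^{(k)}+y^{(k)}+\Delta^{(k)}$, $\hx^{(0)}=0$, have forward
 error at least $c\min\{1,\kappa^{2/3}u\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $t=\kappa^{-1/3}\le1/2$, $\mu=t^3$, $L=1$, and
\[
 m=(1,0,t)^T,\qquad M=t^3I+t\,mm^T,\qquad N=\diag(N_0,0),
\]
where $N_0=I_2$ or
$N_0=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. We have
$Mm=(t+2t^3)m$, so~\eqref{eq:class} holds. Since
$\norm{(\alpha I+N_0)^{-1}}\le1$, the vector $p(\alpha)=\alpha S^{-1}H^{-1}m$
satisfies
\begin{equation}\label{eq:p}
 \norm{p(\alpha)}=\frac{\norm{\alpha S^{-1}m}}{\alpha+t+2t^3}
 \le\frac{\sqrt{\alpha^2+t^2}}{\alpha+t}\le1\qquad\text{for all }\alpha>0.
\end{equation}
Let $A_0=t^3I+N$ and $\nu=1+t\,m^TA_0^{-1}m$. Then
$\nu=2+t\,e_1^TA_0^{-1}e_1\in[2,3]$. The Sherman--Morrison formula gives
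\[
 (A^{-1}m)_3=\frac1{\nu t^2}\ge\frac{\kappa^{2/3}}3,\qquad
 (A^{-1})_{33}=\frac{1-1/\nu}{t^3}\ge\frac\kappa2.
\]
As $\norm{A}\ge1$, we have $\kappa(A)\ge\kappa/2$. Take $\hx=\frac32(1,1,1)^T$ and
$b=A\hx+\frac u8m$. By~\eqref{eq:p}, $y=\frac{\tau u}8p(\alpha)$ has norm at most
$u/4$. So $\norm{\hy}\le u/2$, and the update returns $\hx$. Finally,
$\norm{x-\hx}\ge\kappa^{2/3}u/24$ and $\norm{x}\le\norm{\hx}+\norm{x-\hx}$.

(b) Let $r=b-A\hx$ and $\delta=u\norm{\hx}/2$. For both values of $\alpha$, the
vector $w=\alpha S^{-1}H^{-1}r=y/2$ has norm at most $\delta$. With $\alpha=L$,
this gives $\norm{r}\le4L\delta$. With $\alpha=L\kappa^{-1/3}$, we write
$r=Sw+MH^{-1}r$, so that
\[
 x-\hx=(\alpha A^{-1}+I-A^{-1}M)\,w+A^{-1}MH^{-1}r.
\]
The symmetric part of $M^{-1/2}AM^{-1/2}$ is at least $I$. Hence
$\norm{M^{1/2}A^{-1}M^{1/2}}\le1$ and $\norm{A^{-1}M^{1/2}}\le\mu^{-1/2}$. Also
$\norm{M^{1/2}H^{-1}}\le1/(2\sqrt\alpha)$. Therefore
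\[
 \norm{x-\hx}\le\Big(\frac\alpha\mu+1+\sqrt\kappa+\frac{2L}{\sqrt{\alpha\mu}}\Big)\delta
 \le5\kappa^{2/3}\delta.
\]

(c) Append the scalar block $M=1$, $N=0$ to the splitting in (a), and let
$b=(\frac u8m^T,1)^T$. At a vector $\hx=\xi e_4$, the last component of the
correction is $a(1-\xi)$, where $a=\tau/(1+\alpha)\le2$. Thus
\[
 \norm{\hx}+\norm{y}\ge|\xi|+a|1-\xi|\ge\min\{1,a\}\ge a/2.
\]
The first three components of the correction form the vector
$\frac{\tau u}8p(\alpha)$. Since
$\norm{p(\alpha)}\le\min\{1,2/\alpha\}\le3/(1+\alpha)$, its norm is at most
$3au/8$. So $\Delta^{(k)}$ may cancel these components at every step. All the
iterates are then multiples of $e_4$, while $x=(v^T,1)^T$ with
$\norm{v}\ge\kappa^{2/3}u/24$. Their forward error is at least
$\norm{v}/\sqrt{1+\norm{v}^2}$.
\end{proof}

Part (a) concerns actual rounding from a particular starting vector, and it
tolerates a relative error of $100\%$ in the correction. Part (b) remains true
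for corrections satisfying~\eqref{eq:ideal}, with $\delta$ multiplied by $1+u$.
Part (c) starts from zero, but its errors are chosen freely within the bound on
the update used in~\cite[Lemma~2]{GVZ}.

\section{A two-dimensional diffusion-reaction equation}\label{sec:pde}

\paragraph{Problem description.}
We consider $-(\sigma v_{x_1})_{x_1}-v_{x_2x_2}+v=f$ on the unit square with
periodic boundary conditions. The grid has $n_g\times n_g$ points, with $n_g\ge4$
even and $h=1/n_g$. Between the nodes $(i,j)$ and $(i+1,j)$, the coefficient is
$\sigma_{ij}=2+\chi_{ij}$, where $\chi_{ij}=(-1)^{i+j}$. After scaling by $h^2$,
the directional splitting of the five-point matrix is
\begin{align*}
 (Mv)_{ij}&=\sigma_{ij}(v_{ij}-v_{i+1,j})+\sigma_{i-1,j}(v_{ij}-v_{i-1,j})+h^2v_{ij},\\
 (Nv)_{ij}&=2v_{ij}-v_{i,j+1}-v_{i,j-1}.
\end{align*}
It satisfies~\eqref{eq:class} with $\mu=h^2$ and $L=9$, so that
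$\tau\Phi=\alpha/h^2+27/(\alpha h)$.

\paragraph{Stagnation points.}
The constant in the following result does not depend on the grid.

\begin{theorem}\label{thm:pde}
For every $\alpha>0$ and $\omega\in[0,2)$, there is a right-hand side for which
$\hx=\frac32(1,\dots,1)^T$ has forward error at least $c\min\{1,\Phi u\}$, and
$\fl(\hx+\hy)=\hx$ whenever $\norm{\hy-y}_\infty\le\norm{y}_\infty$. Here $y$ is
the exact correction at $\hx$.
\end{theorem}
\begin{proof}
Let $\vartheta=2\pi h$, $p_{ij}=\chi_{ij}\sin(\vartheta i)$, and
$q_{ij}=\cos(\vartheta i)$. The vectors $p$ and $q$ are orthogonal, and both have
norm $n_g/\sqrt2$. We can write
\[
 (Mv)_{ij}=(4+h^2)v_{ij}-2(v_{i+1,j}+v_{i-1,j})-\chi_{ij}(v_{i+1,j}-v_{i-1,j}).
\]
So $M$ and $N$ leave the span of $p$ and $q$ invariant, and in the basis $(p,q)$,
\[
 M=\begin{pmatrix}m_+&s\\s&m_-\end{pmatrix},\qquad
 N=\begin{pmatrix}4&0\\0&0\end{pmatrix},\qquad
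 m_\pm=4(1\pm\cos\vartheta)+h^2,\qquad s=2\sin\vartheta.
\]
We have $m_+\le9$, $m_-\le80h^2$, and $s\ge8h$. The determinant
$\Delta=(m_++4)m_--s^2$ of this block of $A$ satisfies $0<\Delta\le1040h^2$.
By~\eqref{eq:Ginv},
\begin{align*}
 \tau\alpha(G^{-1})_{21}&=\frac{s(16-\alpha^2)}\Delta\ge\frac1{9h}\quad\text{if }\alpha\le1,\\
 \tau\alpha(G^{-1})_{22}&=\alpha+\frac{\alpha^2(m_++4)}\Delta\ge\frac{\alpha^2}{80h^2}.
\end{align*}
Take $y=\frac u4p$ if $\alpha\le\sqrt h$, and $y=\frac u4q$ otherwise. In both
cases $\norm{G^{-1}y}\ge c\,\Phi u\norm{\hx}$. For $b=A(\hx+G^{-1}y)$, the error at
$\hx$ is $G^{-1}y$ and the exact correction is $y$. Since
$\norm{\hy}_\infty\le u/2$, the update returns $\hx$.
\end{proof}

At the classical shift $\alpha=3h$, with $\omega\le1$ and $u\le h^2$, these
stagnation points have an error of order $h^{-2}u$. With a constant coefficient
$\sigma$, the two matrices commute and the limiting error is only
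$\mathcal{O}(h^{-1}u)$.

\section{Conclusion}

For the splittings~\eqref{eq:class} with large $\kappa$, fixed parameters, and
small $u$, we have shown that ideal runs of mixed precision GADI have a
worst-case limiting forward error of order $\Phi u$, up to a factor linear in
$n$. The rounding of the update is enough to cause this loss, so no choice of
$u_s$ and $u_r$ removes it from the worst case. For fixed $n$ and $\omega\le1$,
the iterate must carry about $\log_2\kappa$ more bits than the target accuracy at
the classical shift, and about $\frac34\log_2\kappa$ more bits at the most
accurate shift.

Our lower bounds concern the scheme~\eqref{eq:alg}, which adds each correction
directly to the iterate. They do not apply to restarted schemes that first
accumulate many corrections in a separate vector, such as those
in~\cite{LAJD,YS}. Two questions remain open. With varying parameters and
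arbitrary starting vectors, we have only shown that the best exponent of
$\kappa$ lies between $2/3$ and $3/4$. For the backward error, we have found the
exact order only when $\omega=0$ and $\alpha$ is at most about the classical
shift.

\begin{thebibliography}{99}

\bibitem{BGN} Z.-Z. Bai, G. H. Golub, and M. K. Ng, \emph{Hermitian and
skew-Hermitian splitting methods for non-Hermitian positive definite linear
systems}, SIAM J. Matrix Anal. Appl., 24 (2003), pp.~603--626.

\bibitem{BR} Z.-Z. Bai and M. Rozlo\v{z}n\'{\i}k, \emph{On the numerical behavior
of matrix splitting iteration methods for solving linear systems}, SIAM J.
Numer. Anal., 53 (2015), pp.~1716--1737.

\bibitem{CH} E. Carson and N. J. Higham, \emph{Accelerating the solution of
linear systems by iterative refinement in three precisions}, SIAM J. Sci.
Comput., 40 (2018), pp.~A817--A847.

\bibitem{CG} M. Croci and M. B. Giles, \emph{Effects of round-to-nearest and
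stochastic rounding in the numerical solution of the heat equation in low
precision}, arXiv:2010.16225, 2020.

\bibitem{DR} J. Douglas and H. H. Rachford, \emph{On the numerical solution of
heat conduction problems in two and three space variables}, Trans. Amer. Math.
Soc., 82 (1956), pp.~421--439.

\bibitem{GVZ} J. Ge, B. Vieubl\'e, and J. Zhang, \emph{Mixed precision general
alternating-direction implicit method for solving large sparse linear systems},
arXiv:2512.21164, 2025.

\bibitem{Higham} N. J. Higham, \emph{Accuracy and Stability of Numerical
Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{HK} N. J. Higham and P. A. Knight, \emph{Componentwise error analysis
for stationary iterative methods}, in Linear Algebra, Markov Chains, and
Queueing Models, Springer, New York, 1993, pp.~29--46.

\bibitem{Jackson} L. B. Jackson, \emph{An analysis of limit cycles due to
multiplication rounding in recursive digital (sub)filters}, in Proc. 7th
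Allerton Conference on Circuit and System Theory, 1969.

\bibitem{JSZ} K. Jiang, X. Su, and J. Zhang, \emph{A general
alternating-direction implicit framework with Gaussian process regression
parameter prediction for large sparse linear systems}, SIAM J. Sci. Comput., 44
(2022), pp.~A1960--A1988.

\bibitem{LAJD} N. Lindquist, D. Appelhans, C. W. Jackson, and J. M. Derlaga,
\emph{A mixed-precision model for matrix-splitting methods}, arXiv:2610.06414,
2026.

\bibitem{MBT} S. F. McCormick, J. Benzaken, and R. Tamstorf, \emph{Algebraic
error analysis for mixed-precision multigrid solvers}, arXiv:2007.06614, 2020.

\bibitem{PR} D. W. Peaceman and H. H. Rachford, \emph{The numerical solution of
parabolic and elliptic differential equations}, J. Soc. Indust. Appl. Math., 3
(1955), pp.~28--41.

\bibitem{Woz} H. Wo\'zniakowski, \emph{Round-off error analysis of iterations for
large linear systems}, Numer. Math., 30 (1978), pp.~301--314.

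\bibitem{YS} I. Yamazaki and D. B. Szyld, \emph{Mixed-precision stationary
iterations}, arXiv:2612.03055, 2026.

\end{thebibliography}
\end{document}
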